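# A one-column induction for the lexicographic pluperfect graph theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonnegative integer matrix without zero rows, and suppose that $\min\{\sum_j x_j \mid Ax\ge b,\ x\ge0\}$ is an integer for every integer vector $b$. Chandrasekaran and Tamir proved that, for integer $b$ and any ordering of the variables, the lexicographically largest optimal solution is an integral extreme point of the feasible set. We simplify their proof by means of a recursion: subtracting 1 from the first positive component of this solution gives the corresponding solution for $b$ minus one column of $A$. Integrality follows by induction, with no rounding of variables. The same recursion proves their results on balanced matrices.

*Keywords:* pluperfect graph theorem, lexicographic optimum, total dual integrality, balanced matrices

---

Total dual integrality asks that a family of linear programs, indexed by integer right-hand sides, have integer optimal solutions whenever an optimum exists. In general this is stronger than asking for integer optimal values. For covering programs with unit costs, Fulkerson's pluperfect graph theorem [5] says that the two requirements coincide (see also Lovász [8]).

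Let $A$ be a nonnegative integer $m\times n$ matrix without zero rows. Write $|x|=x_1+\dots+x_n$, and put

$$
P(b)=\{x\mid Ax\ge b,\ x\ge 0\},\qquad f(b)=\min\{|x| \mid x\in P(b)\}.
$$

We call the points of $P(b)$ *feasible for $b$*, and those attaining the minimum *optimal for $b$*. The hypothesis on the optimal values is

$$
f(b)\text{ is an integer for every } b\in\mathbb Z^m. \tag{1}
$$

**Theorem 1** (Fulkerson). *If (1) holds, then for every $b\in\mathbb Z^m$ some integer vector is optimal for $b$.*

Chandrasekaran and Tamir [3] showed that the lexicographically largest optimal solution is such a vector, so that the minimum is attained at an integral extreme point. This is Theorem 3 below. The purpose of this note is to prove it more simply. The proof uses neither Theorem 1, nor duality, nor any fact about perfect graphs.

The idea of removing a column used by an optimal solution, so that an integer optimal value must drop by a whole unit, is Fulkerson's greedy method. It also underlies [3], the bound of Cook, Fonlupt and Schrijver [4] on the number of cliques in an optimal cover, and the unimodular subdivisions of Sebő [10] and of O'Shea and Sebő [9]. For other treatments of Theorem 1 see [1, 7]. Our observation is that a single greedy step, taken at the first positive component, carries one lexicographic optimum exactly onto another. A geometric relative of this choice is the coning over the first vertex in a pulling triangulation of a compressed polytope [11].

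Let $A_j$ be the $j$-th column of $A$ and $e_j$ the $j$-th unit vector. The vector $u^+$ is obtained from $u$ by replacing its negative components with zeros. Write $u\preceq v$ if $u=v$ or the first nonzero component of $v-u$ is positive. This total order is invariant under translation, and $y\ge0$ implies $0\preceq y$.

The optimal solutions for $b$ form a nonempty compact set, so there is a $\preceq$-largest one. We denote it by $x(b)$. Permuting the columns of $A$ does not affect (1), so it suffices to treat the natural ordering of the variables.

**Lemma 2.** *Assume (1). Let $b\in\mathbb Z^m$ with $x(b)\ne0$, and let $r$ be the index of the first positive component of $x(b)$. Then*

$$
x(b)=x(b-A_r)+e_r .
$$

**Proof.** Put $x=x(b)$, and let $y$ be any optimal solution for $b-A_r$. Since $A\ge0$, the vector $(x-e_r)^+$ is feasible for $b-A_r$. Hence $|y|\le|(x-e_r)^+|<|x|$, and (1) gives $|y|+1\le|x|$. So $y+e_r$, which is feasible for $b$, is optimal for $b$. Therefore

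$$
|y|=|x-e_r|\qquad\text{and}\qquad 0\preceq y\preceq x-e_r. \tag{2}
$$

The first $r-1$ components of $x-e_r$ are zero, so (2) forces $x_r-1\ge0$. Thus $x-e_r$ is feasible for $b-A_r$. As $y$ was arbitrary, (2) now says that $x-e_r=x(b-A_r)$. ∎

**Theorem 3** (Chandrasekaran and Tamir). *Let $A$ be a nonnegative integer matrix without zero rows that satisfies (1). For every $b\in\mathbb Z^m$ and every ordering of the variables, the lexicographically largest optimal solution $x(b)$ is an integral extreme point of $P(b)$.*

**Proof.** We prove integrality by induction on the nonnegative integer $f(b)$. If $f(b)=0$, then $x(b)=0$. Otherwise Lemma 2 gives $x(b)=x(b-A_r)+e_r$, and in particular $f(b-A_r)=f(b)-1$. So $x(b)$ is integral.

Extremality is the usual property of a lexicographic optimum. If $x(b)\pm h$ are both feasible, then both are optimal, since their average is. Hence $h\preceq0$ and $-h\preceq0$, so $h=0$. ∎

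The shortest earlier proof of Theorem 3 that we know is the original one, which argues by contradiction from the first *nonintegral* component $x_s$. It forms the residual right-hand side

$$
b-\sum_{j<s}x_jA_j-\lceil x_s\rceil A_s ,
$$

bounds its optimal value using the tail of $x$, and rounds that bound. It then assembles a competing solution from the integral prefix, the rounded component and a residual optimum, and computes its cost.

Both proofs rest on the exchange in Fulkerson's method. The saving comes from working at the first *positive* component. There the prefix is zero and the multiplier of the column is 1, so the prefix sums, the rounding of $x_s$ and the blockwise construction all disappear. A nonintegral component is never considered. The argument up to the optimality of $y+e_r$ is just the greedy step that proves Theorem 1 by induction. Integrality of the lexicographic optimum needs only (2) and the three sentences after it in addition.

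The other integrality results of [3] follow in the same way. We begin with the statement on uniqueness.

**Corollary 4** ([3]). *Assume (1), and let $b\in\mathbb Z^m$. The minimum of $|x|$ over the integer points of $P(b)$ is attained at a unique point if and only if the same is true of the minimum over $P(b)$.*

**Proof.** By Theorem 3 the two minima are equal, which gives the "if" part. Suppose that $z$ is the only optimal integer point. Then $z$ is the lexicographic optimum under every ordering. Placing each variable first in turn shows that $y\le z$ for every optimal $y$. Since $|y|=|z|$, we get $y=z$. ∎

Lemma 2 of [3] allows a nonnegative integer cost vector $c$. It assumes that $\min\{c^Tx\mid x\in P(b)\}$ is an integer for all integer $b$, and that the variables of cost 1 come first in the ordering. Its conclusion is that a lexicographically largest optimal solution for an integer $b$, if one exists, is an extreme point whose components of cost 1 are integers.

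To obtain this, replace $|x|$ by $c^Tx$ above. The proof of our Lemma 2 holds word for word when $c_r=1$, and shows that $x-e_r$ is the lexicographic optimum for $b-A_r$. If all components of cost 1 vanish, they are integers. Otherwise the first positive component has cost 1, and induction on the optimal value applies. The proof of extremality is unchanged.

We finish with balanced matrices, that is, 0–1 matrices having no square submatrix of odd order with exactly two ones in each row and column. The next theorem is stated in [3] with its proof omitted. In place of (1) we use the following classical fact [2, 6]:

*If $M$ is balanced and has no zero column, and $w$ is a nonnegative integer vector, then $\max\{|u| \mid Mu\le w,\ u\ge0\}$ is an integer.*

**Theorem 5** ([3]). *Let $A$ be any balanced matrix, let $b$ and $d$ be integer vectors, and fix an ordering of the variables.*

1. *If the program $\min\{|x| \mid Ax\ge b,\ 0\le x\le d\}$ is feasible, its lexicographically largest optimal solution is an integral extreme point of its feasible set.*
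2. *If the program $\max\{|x| \mid Ax\le b,\ 0\le x\le d\}$ is feasible, its lexicographically smallest optimal solution is an integral extreme point of its feasible set.*

**Proof.** The substitution $x\mapsto d-x$ interchanges the two kinds of program, replacing $b$ by $Ad-b$. It reverses the lexicographic order and preserves integrality and extremality. So it suffices to prove part 1.

Appending the rows of an identity matrix to $A$ leaves it balanced. By the quoted fact, every feasible program of the second kind with integer $b,d$ has an integer value. By the substitution, so does every such program of the first kind.

Now repeat the proof of Lemma 2, passing from $(b,d)$ to $(b-A_r,\ d-e_r)$. Only the upper bounds need checking. Since $d_r\ge x_r>0$ and $d_r$ is an integer, we have $d-e_r\ge0$, and hence $x-e_r\le(x-e_r)^+\le d-e_r$. Also $y\le d-e_r$ gives $y+e_r\le d$. Thus the recursion holds, and the proof of Theorem 3 applies. ∎

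## References

[1] S. Baum and L.E. Trotter, Jr., "Finite checkability for integer rounding properties in combinatorial programming problems", *Mathematical Programming* 22 (1982) 141–147.

[2] C. Berge, "Balanced matrices", *Mathematical Programming* 2 (1972) 19–31.

[3] R. Chandrasekaran and A. Tamir, "On the integrality of an extreme solution to pluperfect graph and balanced systems", *Operations Research Letters* 3 (1984) 215–218.

[4] W. Cook, J. Fonlupt and A. Schrijver, "An integer analogue of Carathéodory's theorem", *Journal of Combinatorial Theory, Series B* 40 (1986) 63–70.

[5] D.R. Fulkerson, "Anti-blocking polyhedra", *Journal of Combinatorial Theory, Series B* 12 (1972) 50–71.

[6] D.R. Fulkerson, A.J. Hoffman and R. Oppenheim, "On balanced matrices", *Mathematical Programming Study* 1 (1974) 120–132.

[7] A.J. Hoffman, "Remarks on the perfect graph and pluperfect graph theorems", IBM Research Report RC23012 (2003).

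[8] L. Lovász, "Normal hypergraphs and the perfect graph conjecture", *Discrete Mathematics* 2 (1972) 253–267.

[9] E. O'Shea and A. Sebő, "Alternatives for testing total dual integrality", arXiv:0803.2065.

[10] A. Sebő, "Hilbert bases, Carathéodory's theorem and combinatorial optimization", in: *Integer Programming and Combinatorial Optimization*, University of Waterloo Press (1990) 431–455.

[11] S. Sullivant, "Compressed polytopes and statistical disclosure limitation", *Tohoku Mathematical Journal* 58 (2006) 433–445.
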